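# Hybrid Inexact BCD without an Extrapolation Cap: Stationarity and Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid inexact block coordinate descent (HiBCD) scheme of Wu, Wai and Ma updates each block of a non-convex problem by fast proximal gradient (FPG) steps or by Frank-Wolfe (FW) steps. Its convergence theorem caps the extrapolation weights by a factor $\bar\alpha<1$. This excludes the FISTA weights, and the bound diverges as $\bar\alpha\to1$. We remove the cap without adding restarts or safeguards. If the descent test is passed with any fixed margin, all limit points are stationary, and the average FW gap over $K$ sweeps is $O(K^{-1/2})$ for two blocks and $O(K^{-1/4})$ in general. For block-wise convex problems with the standard Lipschitz step size, which leaves no margin, the limit points are again stationary and the general rate is $O(K^{-1/6})$. We construct instances showing that all three exponents are tight.

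## 1 Introduction

We study the multi-block problem
$$\min_{x=(x_1,\dots,x_m)}\ F(x):=f(x)+\sum_{i=1}^m h_i(x_i), \tag{1}$$
where $f$ is smooth and possibly non-convex, and each $h_i$ is convex with a compact domain. One example is coupled structured matrix factorization (CoSMF) in hyperspectral imaging, for which Wu, Wai and Ma [1] designed HiBCD. The scheme visits the blocks cyclically and applies FPG or FW updates to each. The main theorem of [1] states that the limit points are stationary and that the best FW gap in $K$ sweeps is $O(K^{-1/2})$.

That theorem requires the extrapolation weights to stay below $\bar\alpha$ times a natural threshold, with $\bar\alpha<1$. For convex blocks and constant step sizes the threshold is one. The FISTA weights, which the experiments of [1] use, tend to one and satisfy no such cap. The same mismatch appears in other work on inertial block methods [2]–[7].

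Our first contribution is a convergence theory that admits $\bar\alpha=1$. Call a block *uncapped* if its weights may reach the threshold. The rate depends on which blocks are uncapped and on the step-size rule:

| uncapped blocks | descent test with a margin | Lipschitz step, uncapped blocks convex |
|---|---|---|
| at most one | $K^{-1/2}$ | $K^{-1/2}$ |
| two consecutive | $K^{-1/2}$ (tight) | $K^{-1/3}$ |
| arbitrary | $K^{-1/4}$ (tight) | $K^{-1/6}$ (tight) |

The rate and the stationarity result of [1] are recovered when all blocks are capped.

Our second contribution is the set of lower bounds marked in the table. They hold for the FISTA weights on block-wise convex problems. In particular, with three blocks, shortening the standard step by any fixed percentage improves the worst-case number of sweeps for an $\epsilon$ gap from order $\epsilon^{-6}$ to $O(\epsilon^{-4})$.

Sections 2 and 3 give the preliminaries and the problem background. Section 4 establishes the upper bounds, Section 5 the lower bounds, and Section 6 concludes.

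## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, $a\wedge b=\min\{a,b\}$, $[a]_+=\max\{a,0\}$, and $\nabla_i$ is the gradient with respect to block $i$. We write $\mathsf{prox}_h(x)=\arg\min_y\frac12\|y-x\|^2+h(y)$. For differentiable $\phi$, let
$$B_\phi(y,z)=\phi(y)-\phi(z)-\langle\nabla\phi(z),y-z\rangle .$$

### 2.2 Lipschitz Continuity

A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. If this holds on a convex set on which $\nabla\phi$ is $\beta$-Lipschitz, then on that set
$$-\tfrac\rho2\|y-z\|^2\le B_\phi(y,z)\le\tfrac\beta2\|y-z\|^2 .$$
We will combine such bounds with the following observation.

**Fact 1.** *Let $e,c\ge0$. If $\tau G\le e+c\tau^2/2$ for all $\tau\in[0,1]$, then $G\le e+\sqrt{2ce}$.*

*Proof:* Take $\tau=\sqrt{2e}/(\sqrt{2e}+\sqrt c)$ if $e>0$, and let $\tau\downarrow0$ otherwise. ∎

The lower bounds use a known interpolation theorem.

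**Fact 2** (Wells [8]; see also [9], [10]). *Let $\lambda>0$, and let finitely many triples $(z_k,G_k,\varphi_k)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ be given. There is a function $\Phi$ on $\mathbb R^n$ with $\lambda$-Lipschitz gradient, $\Phi(z_k)=\varphi_k$ and $\nabla\Phi(z_k)=G_k$ if and only if, for all $j,k$,*
$$\Big|\varphi_j-\varphi_k-\tfrac12\langle G_j+G_k,z_j-z_k\rangle\Big|+\tfrac1{4\lambda}\|G_j-G_k\|^2\le\tfrac\lambda4\|z_j-z_k\|^2. \tag{2}$$

## 3 Problem Statement

### 3.1 Model

Each $h_i$ in (1) is closed, proper and convex. Its domain $\mathcal X_i$ is compact, with diameter $D_i$. Put $\mathcal X=\prod_i\mathcal X_i$, $h=\sum_ih_i$ and $D^2=\sum_iD_i^2$. Given $x^0\in\mathcal X$, let $\Delta=F(x^0)-\min F$. The FW gap is $g=\sum_ig_i$, where
$$g_i(x)=\max_{y\in\mathcal X_i}\ \langle\nabla_if(x),x_i-y\rangle+h_i(x_i)-h_i(y).$$
It is non-negative and lower semicontinuous on $\mathcal X$, and it vanishes exactly at the stationary points, i.e., where $-\nabla f(x)\in\partial h(x)$. Hence $g(x^k)\to0$ implies that every limit point of $\{x^k\}$ is stationary.

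### 3.2 The HiBCD Scheme

Each block is designated as FPG or FW. Sweep $k=0,1,\dots$ maps $x^k$ to $x^{k+1}$ by updating block $i$ a total of $L_i$ times, for $i=1,\dots,m$ in turn.

Fix a block $i$, whose index we often suppress, and number its updates $t=0,1,\dots$ across all sweeps. Let $u_t$ be its value before update $t$, with $u_{-1}=u_0$. Let $\phi_t$ be $f$ as a function of this block, with the other blocks at their current values.

The FPG update, with weight $\alpha_t$ and step size $1/b_t$, is
$$z_t=u_t+\alpha_t(u_t-u_{t-1}),\qquad u_{t+1}=\mathsf{prox}_{h_i/b_t}\big(z_t-\nabla\phi_t(z_t)/b_t\big).$$
Momentum is thus carried across sweeps. Resetting it amounts to choosing $\alpha_t=0$.

The FW update picks $y_t\in\arg\min_y\langle\nabla\phi_t(u_t),y\rangle+h_i(y)$ and sets
$$d_t=y_t-u_t,\qquad \gamma_t=1\wedge\frac{g_t^{\rm in}}{d_t^\top R_td_t},\qquad u_{t+1}=u_t+\gamma_td_t,$$
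with $\gamma_t=0$ if $d_t=0$. The positive definite matrix $R_t$ must satisfy $B_{\phi_t}(u_{t+1},u_t)\le\frac12\gamma_t^2d_t^\top R_td_t$. For both types of update, $g_t^{\rm in}$ and $g_t^{\rm out}$ denote the values of $g_i$ just before and just after update $t$.

### 3.3 State of the Art

Theorem 1 of [1] gives $\min_{k\le K}g(x^k)^2\le mBC\Delta/(K+1)$. Here $B\ge1/(1-\bar\alpha^2)$, and $C$ grows linearly in the $L_i$'s and quadratically in the Lipschitz constant of $\nabla f$.

Caps of the same kind are imposed by Xu and Yin [2] and in the later frameworks [3], [4]. Pock and Sabach [5] report substantial gains from Nesterov's dynamic weights, which lie outside their analysis. Hien, Leplat and Gillis [6] allow weights tending to one, but clip them so that the extrapolation terms are square summable. Yang [7] repeats a sweep without extrapolation when a decrease test fails. The cyclic complexity results in [11]–[13] do not use extrapolation.

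For a single block, the threshold for weakly convex $f$ appears in [14], and bounded domains are used to analyze modified accelerated methods in [15], [16]. We are not aware of a published worst-case stationarity rate for uncapped, unsafeguarded cyclic FPG updates on Problem (1).

## 4 Analysis of HiBCD

Let $\tilde{\mathcal X}_i=\{2u-u'\mid u,u'\in\mathcal X_i\}$ for FPG blocks, and $\tilde{\mathcal X}_i=\mathcal X_i$ for FW blocks. The former set is convex, and it contains $u+\tau(y-y')$ for all $u,y,y'\in\mathcal X_i$ and $\tau\in[0,1]$. Our smoothness assumption is that of [1].

**Assumption 1.** $\nabla f$ is $\beta$-Lipschitz on $\prod_i\tilde{\mathcal X}_i$.

On this set, let $\beta_i$ be a Lipschitz constant of $\nabla_if$ in block $i$, and let $f$ be $\rho_i$-weakly convex in block $i$, with $0\le\rho_i\le\beta_i$.

**Assumption 2.** There are $\delta>0$ and $\Lambda\ge\max_i\beta_i^2/\delta$ such that $\delta\le b_t\le\Lambda$ and $\delta I\preceq R_t\preceq\Lambda I$ for all updates. Each FPG block has a *margin* $\theta_i\in[0,1]$ and a *cap* $\bar\alpha_i\in[0,1]$ such that
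$$B_{\phi_t}(u_{t+1},z_t)\le\frac{(1-\theta_i)b_t}{2}\|u_{t+1}-z_t\|^2\qquad(t\ge0), \tag{3}$$
$$0\le\alpha_t\le1\wedge\bar\alpha_i\sqrt{\frac{b_{t-1}}{b_t+\rho_i}}\qquad(t\ge1). \tag{4}$$

The setting of [1] is $\theta_i=0$ and $\bar\alpha_i<1$. For FPG blocks define
$$\sigma_i=1\wedge\big(\theta_i+(1-\bar\alpha_i^2)/4\big).$$
For FW blocks put $\bar\alpha_i=0$ and $\sigma_i=1$. We bound the average gap $\bar g_K=\frac1K\sum_{k=1}^Kg(x^k)$, which dominates the best gap.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that $\sigma:=\min_i\sigma_i>0$. Choose any $p\in\{0,\dots,m-1\}$, and let $\mathcal J=\{1,\dots,m\}\setminus\{p,p+1\}$, $L=\max_{j\in\mathcal J}L_j$ and $\bar\alpha=\max_{j\in\mathcal J}\bar\alpha_j$.*

1. *For all $K\ge1$,*
$$\bar g_K\le\frac\Delta K+9D\sqrt{\frac{\Lambda\Delta}{\sigma K}}+\beta D\sqrt m\,\min\left\{\Big(\frac{2L\Delta}{(1-\bar\alpha^2)\delta K}\Big)^{1/2},\ 2\Big(\frac{D^2L^3\Delta}{\sigma\delta K}\Big)^{1/4}\right\}. \tag{5}$$
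*The last term is absent if $\mathcal J$ is empty. The first entry of the minimum is $+\infty$ if $\bar\alpha=1$.*
2. *We have $g(x^k)\to0$, so every limit point is stationary.*

For $m=2$ we take $p=1$, and only the first two terms of (5) remain. With a fixed margin, the bound is then uniform in the caps, in $L_1,L_2$ and in $\beta$. The bound of [1] is unbounded in each of these.

The condition $\sigma>0$ cannot be dropped. Let $m=1$, let $h$ be the indicator of $[-3,3]$, and let $f(x)=2x^2$ for $|x|\le1$ and $f(x)=4|x|-2$ otherwise. Take $u_0=3$, $b_t=1$, $\alpha_1=\frac12$, and $\alpha_t=1$ for $t\ge2$. Then $z_t=3(-1)^t$ and $u_{t+1}=-(-1)^t$ for all $t$. Conditions (3)–(4) hold with $\theta_1=\rho_1=0$ and $\bar\alpha_1=1$, yet $g(u_t)=16$ for all $t\ge1$.

In this example the quadratic upper bound holds only along the steps taken. We say that a block uses the *Lipschitz step* if
$$B_{\phi_t}(y,z)\le\tfrac{b_t}2\|y-z\|^2\quad\text{for all }y,z\in\tilde{\mathcal X}_i\text{ and all }t. \tag{6}$$
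Under this rule, convex blocks need neither a cap nor a margin.

**Theorem 2.** *Suppose that Assumptions 1–2 hold, and let $\mathcal U=\{i\mid\bar\alpha_i=1\}$. Suppose that every $i\in\mathcal U$ has $\rho_i=0$ and satisfies (6). Then $g(x^k)\to0$, every limit point is stationary, and*
$$\bar g_K=\begin{cases}O(K^{-1/2})&\text{if }|\mathcal U|\le1,\\ O(K^{-1/3})&\text{if }\mathcal U=\{p,p+1\}\text{ for some }p,\\ O(K^{-1/6})&\text{in all cases.}\end{cases}$$
*The constants depend only on $m,\beta,\delta,\Lambda,D,\Delta$, the $L_i$'s and the caps of the blocks outside $\mathcal U$.*

To illustrate, CoSMF has two convex blocks, and the FPG step sizes designed for it in [1] satisfy (6). Its FPG-FW scheme therefore keeps the rate $O(K^{-1/2})$ without a cap. Its FPG-FPG scheme has the rate $O(K^{-1/3})$, which improves to $O(K^{-1/2})$ if every $b_t$ is multiplied by a fixed number larger than one.

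**Remark 1.** With constant $b_t$, $\rho_i=0$ and $\bar\alpha_i=1$, condition (4) allows all weights in $[0,1]$. Such weights can also be used with non-decreasing $b_t$, as in standard backtracking, if $\Delta$ is replaced by $\Delta+\Lambda D^2/2$; see the end of Appendix A. If $b_t$ moves both up and down, we still need the ratio in (4).

**Remark 2.** The energy function below is that of [1], [2], and the FW estimates follow [11]. We retain the remainder terms that the capped analyses discard, as is done for gradient norms of convex accelerated methods [17]. The treatment of two consecutive blocks adapts the two-block argument for exact BCD [18], which fails for three blocks [19]. Lemma 3 is a discrete inequality of Landau–Kolmogorov type, and its position–velocity cross term is familiar from damped dynamics [20].

### 4.1 Proof of Theorem 1

We first bound each block's gap at its own updates. We then bound how fast the blocks move, and finally transfer the block gaps to the common point $x^k$.

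**Step 1: One-step Progress.** Let $v_t=u_t-u_{t-1}$. For an FPG block define
$$w_t=\alpha_tv_t,\qquad a_t=u_{t+1}-z_t,\qquad T_t=\tfrac12b_{t-1}\|v_t\|^2,\qquad T_0=0,$$
so that $v_{t+1}=w_t+a_t$. For an FW block put $T_t=0$. Let
$$e_t=(\phi_t+h_i)(u_t)+T_t-(\phi_t+h_i)(u_{t+1})-T_{t+1}.$$

**Lemma 1.** *Under Assumptions 1–2, every update satisfies*
$$\max\{g_t^{\rm in},g_t^{\rm out}\}\le e_t+D_i\nu_t, \tag{7}$$
*where, for FPG and FW blocks respectively,*
$$\nu_t=2\sqrt{\Lambda e_t}+\rho_i\|w_t\|+2\sqrt{\Lambda b_t}\,\|a_t\|,\qquad e_t\ge\tfrac{\theta_i}2b_t\|a_t\|^2+(1-\bar\alpha_i^2)T_t, \tag{8}$$
$$\nu_t=2\sqrt{2\Lambda e_t},\qquad e_t\ge\tfrac\delta2\|v_{t+1}\|^2. \tag{9}$$

See Appendix A for the proof. The sum of $F$ and the current $T$'s of all blocks starts at $F(x^0)$ and falls by $e_t$ at each update. Writing $E_i=\sum_te_t$ for block $i$, we get
$$\textstyle\sum_iE_i\le\Delta,\qquad T_t\le\Delta. \tag{10}$$

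**Lemma 2.** *If $\sigma_i>0$, then $\sum_t\nu_t^2\le81\Lambda E_i/\sigma_i$. For an FPG block we also have $\sum_tb_t\|a_t\|^2\le2E_i/\sigma_i$.*

This is proved in Appendix B.

**Step 2: Motion in a Bounded Domain.** Without a cap, (8) does not control $\sum_t\|v_t\|^2$. However, a block that moves fast must turn or slow down to remain in $\mathcal X_i$. The next lemma quantifies this.

**Lemma 3.** *For an FPG block and any $t_0\ge0$, $n\ge1$,*
$$\sum_{t=t_0}^{t_0+n-1}\|v_{t+1}\|^2\le2D_i\|v_{t_0}\|+2D_i\sum_{t=t_0}^{t_0+n-1}\|a_t\|. \tag{11}$$
*Moreover, $a_t\to0$ implies $v_t\to0$.*

*Proof:* We may assume $D_i>0$. Let $P_t=D_i\|v_t\|-\langle v_t,u_t-u_0\rangle$, so that $0\le P_t\le2D_i\|v_t\|\le 2D_i^2$. Since $v_{t+1}=\alpha_tv_t+a_t$ with $0\le\alpha_t\le1$,
$$P_{t+1}+\|v_{t+1}\|^2=D_i\|v_{t+1}\|-\langle v_{t+1},u_t-u_0\rangle\le P_t+2D_i\|a_t\|.$$
Summing gives (11). Now let $a_t\to0$ and $P=\limsup P_t$. Since $\|v_{t+1}\|\ge P_{t+1}/(2D_i)$, the display yields $P+P^2/(4D_i^2)\le P$. Thus $P=0$, and the display then gives $v_t\to0$. ∎

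Let $W_j=\sum_{t<(K+1)L_j}\|v_{t+1}\|^2$ for block $j$. For $j\in\mathcal J$ this sum has at most $2KL$ terms, and
$$W_j\le\min\left\{\frac{2E_j}{(1-\bar\alpha^2)\delta},\ 4D_j\sqrt{\frac{KLE_j}{\sigma\delta}}\right\}. \tag{12}$$
The first bound follows from (8) or (9). For an FPG block, the second follows from (11) with $t_0=0$, the Cauchy–Schwarz inequality and Lemma 2. For an FW block, use $\|v_{t+1}\|^2\le D_j\|v_{t+1}\|$ and (9) instead.

**Step 3: Combining the Blocks.** If $x$ and $x'$ agree in block $i$, then $g_i(x)\le g_i(x')+\beta D_i\|x-x'\|$.

Let $k\ge1$. For $i\le p$, compare $x^k$ with the point just before the first update of block $i$ in sweep $k$. For $i>p$, compare it with the point just after the last update of block $i$ in sweep $k-1$. In both cases the two points agree in block $i$, and their distance is at most $M_k$, where
$$M_k^2=\sum_{j<p}\|x_j^{k+1}-x_j^k\|^2+\sum_{j>p+1}\|x_j^k-x_j^{k-1}\|^2 .$$
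Let $e_{i,k},\nu_{i,k}$ belong to the selected update of block $i$. By (7) and $\sum_iD_i\le\sqrt mD$,
$$g(x^k)\le\sum_{i=1}^m(e_{i,k}+D_i\nu_{i,k})+\beta D\sqrt m\,M_k. \tag{13}$$
Different values of $k$ select different updates. Also, $\sum_{k=1}^KM_k^2\le L\sum_{j\in\mathcal J}W_j$. Averaging (13) therefore gives
$$\bar g_K\le\frac\Delta K+D\Big(\frac1K\sum_{i=1}^m\sum_{k=1}^K\nu_{i,k}^2\Big)^{1/2}+\beta D\sqrt m\Big(\frac LK\sum_{j\in\mathcal J}W_j\Big)^{1/2}. \tag{14}$$
Inserting Lemma 2, (10), (12) and $\sum_jD_j\sqrt{E_j}\le D\sqrt\Delta$ proves (5).

By (10) and Lemma 2, the sequences $e_t,\nu_t,a_t$ tend to zero. So does $v_t$, by Lemma 3 or (9). Hence (13) gives $g(x^k)\to0$. ∎

### 4.2 Proof of Theorem 2

Lemmas 1 and 3, and hence (13)–(14), do not need $\sigma>0$. Blocks outside $\mathcal U$ have $\sigma_i>0$, so their sums $\sum_t\nu_t^2$ and $\sum_t\|v_t\|^2$ are $O(1)$. For the other blocks we replace Lemma 2 by the following result, proved in Appendix C.

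**Lemma 4.** *For $i\in\mathcal U$ we have $g_t^{\rm out}\le e_t+D_i\sqrt{2\Lambda e_t}$ and*
$$\tfrac\delta4\|a_t\|^2\le T_{t+1}-T_t+3e_t+\sqrt{2\Lambda e_t}\,\|v_t\|. \tag{15}$$

If $|\mathcal U|\le1$, choose $p$ with $\mathcal U\subseteq\{p+1\}$. Block $p+1$ enters (13) only through $g^{\rm out}_t$, so if it is uncapped we may use $\nu_t=\sqrt{2\Lambda e_t}$ for it. Then (14) is $O(K^{-1/2})$.

In general, fix $i\in\mathcal U$ and put $A_n=\sum_{t<n}\|a_t\|^2$ and $V_n=\sum_{t<n}\|v_{t+1}\|^2$. By (10), (11) and (15),
$$V_n\le2D_i\sqrt{nA_n},\qquad\tfrac\delta4A_n\le4\Delta+\sqrt{2\Lambda\Delta V_n}.$$
Thus $A_n=O(1+(nA_n)^{1/4})$, which implies
$$A_n=O(n^{1/3}),\qquad V_n=O(n^{2/3}),\qquad\textstyle\sum_{t<n}\nu_t^2=O(n^{1/3}).$$
The second and third terms of (14) are therefore $O(K^{-1/3})$ and $O(K^{-1/6})$. If $\mathcal U=\{p,p+1\}$, the third term involves only capped blocks and is $O(K^{-1/2})$.

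It remains to show $g(x^k)\to0$. Fix $n$ and let $t_0\to\infty$. The last two terms of (15), summed over $t_0\le t<t_0+n$, are $o(1)$. On this window we thus have $T_{t+1}\ge T_{t_0}-o(1)$ and $\sum\|a_t\|^2\le4\Delta/\delta+o(1)$. By (11),
$$\frac{2n}\Lambda\limsup_{t\to\infty}T_t\le2D_i^2+4D_i\sqrt{n\Delta/\delta}.$$
Letting $n\to\infty$ gives $T_t\to0$. Hence $v_t,a_t,\nu_t\to0$, and (13) completes the proof. ∎

## 5 Worst-Case Instances

We consider weights satisfying
$$0=\alpha_0\le\alpha_1\le\cdots,\qquad0\le\bar\alpha-\alpha_k\le\frac4{k+1},\qquad\bar\alpha\in[0,1]. \tag{16}$$
Constant weights are included, since $\alpha_0$ has no effect. The FISTA weights are $\alpha_k=(\mu_k-1)/\mu_{k+1}$, where $\mu_0=1$ and $\mu_{k+1}=\frac12(1+\sqrt{1+4\mu_k^2})$. Here $1-\alpha_k=(1+\mu_{k+1}-\mu_k)/\mu_{k+1}$, and $\mu_{k+1}-\mu_k$ decreases within $[\frac12,1]$. So these weights satisfy (16) with $\bar\alpha=1$, and their truncations $\bar\alpha\wedge\alpha_k$ satisfy it for any $\bar\alpha$.

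**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, and run HiBCD with FPG updates on all blocks, $L_i=1$, $b_t=1$ and weights (16). For each case below there is an instance of (1), with $\rho_i=0$, indicator functions $h_i$ and $\beta,D,\Delta\le C$, on which the stated bound holds for all $k=0,\dots,K$.*

1. *$m=2$, all $\beta_i\le\frac45$, and $g(x^k)\ge K^{-1/2}$.*
2. *$m=3$, all $\beta_i\le\frac45$, and $g(x^k)\ge\frac12\min\{K^{-1/4},((1-\bar\alpha)K)^{-1/2}\}$.*
3. *$m=3$, every $\nabla\phi_t$ with $t<K$ has tight Lipschitz constant $1$, and $g(x^k)\ge\frac12\min\{K^{-1/6},((1-\bar\alpha)K)^{-1/2}\}$.*

The first two cases have margin $\frac15$ and match Theorem 1. The third uses the Lipschitz step, and can be continued past sweep $K$ with $\alpha_t=0$ and $b_t=\beta$. It matches the smaller of the bounds in Theorems 1 and 2. In each case the match holds up to absolute constants, jointly in $K$ and $\bar\alpha$. The dimension of the instances grows with $K$.

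### 5.1 Proof of Theorem 3

We prescribe the iterates and then find an objective that produces them, in the tradition of [21]. Three planar variables will rotate by an angle $\omega$ per sweep while losing very little energy. Auxiliary variables will supply what is lost. All $O(\cdot)$ constants in this proof are absolute.

**Step 1: Steering Auxiliary Variables.** Any path with square-summable increments can be realized by two convex blocks, even under square-summable external forces.

**Lemma 5.** *Let $0=\alpha_0\le\alpha_1\le\dots\le1$. Let $c_k,\ell_k,\ell_k'\in\mathbb R^q$ and $\varepsilon_k>0$ satisfy*
$$\max\{\|c_{k+1}-c_k\|,\|\ell_k\|,\|\ell_k'\|\}\le\varepsilon_k\qquad(0\le k\le K),$$
*and put $\varepsilon^2=\sum_{k=0}^K\varepsilon_k^2$. There are points $y_k=(\bar y_k,c_k)$, $0\le k\le K+1$, with $\|\bar y_k\|=O(\varepsilon)$, and a function $H(y,y')$, with the following properties.*

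*(a) In each argument, $H$ is convex with $\frac45$-Lipschitz gradient. Its full gradient is $2$-Lipschitz, and $\|\nabla H(y_0,y_0)\|=O(\varepsilon)$.*

*(b) With $z_k=y_k+\alpha_k(y_k-y_{k-1})$ and $y_{-1}=y_0$, we have for $0\le k\le K$*
$$y_{k+1}=z_k-\nabla_1H(z_k,y_k)-(0,\ell_k)=z_k-\nabla_2H(y_{k+1},z_k)-(0,\ell'_k).$$

*(c) $\|\nabla_1H(y_k,y_k)\|\ge\varepsilon_k$ for $0\le k\le K$.*

Appendix D contains the proof. For case 1, take $c_k=\ell_k=\ell'_k=0$, $\varepsilon_k=K^{-1/2}$ and $f=H$. Let both domains be a ball of radius $O(1)$ that contains the unit ball around every $y_k$. Then $x^k=(y_k,y_k)$ by (b), and $g(x^k)\ge K^{-1/2}$ by (c).

**Step 2: A Rotation with Small Loss.** Let $\vartheta=0$ in case 2 and $\vartheta=1$ in case 3. Identify $\mathbb R^2$ with $\mathbb C$, and set
$$\omega=\min\{K^{-1/(4+2\vartheta)},((1-\bar\alpha)K)^{-1/2}\},\qquad\zeta^\tau=e^{\mathrm i\omega\tau},\qquad\mu=2-2\cos\omega.$$
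Note that $K^{-1/2}\le\omega\le1$. Block $j$ contains a variable $\xi_j\in\mathbb C$, whose intended path is
$$\xi_j^k=s_j\zeta^k,\qquad s=(1,-2,1).$$
By *stage $(k,j)$* we mean that $\xi_l=\xi_l^{k+1}$ for $l<j$ and $\xi_l=\xi_l^k$ for $l>j$.

Suppose that $\gamma\in\mathbb C^3$ satisfies $\operatorname{Im}\sum_js_j\gamma_j=0$. Put $n_j=s_j\gamma_j$, and for $\{j,l,r\}=\{1,2,3\}$ define
$$\Omega_{jl}=\tfrac12\operatorname{Re}(n_j+n_l-n_r)+\tfrac{\mathrm i}3\operatorname{Im}(n_j-n_l),\qquad Q_\gamma(\xi)=\sum_{l<j}\frac{\langle\xi_j,\zeta^{-1/2}\Omega_{jl}\xi_l\rangle}{s_js_l}.$$
Then $\Omega_{lj}=\overline{\Omega_{jl}}$ and $\sum_{l\ne j}\Omega_{jl}=n_j$. The function $Q_\gamma$ is affine in each $\xi_j$ and invariant under a common rotation. At stage $(k,j)$,
$$\nabla_jQ_\gamma=\frac{\zeta^{k+1/2}}{s_j}\sum_{l\ne j}\Omega_{jl}=\gamma_j\zeta^{k+1/2}. \tag{17}$$

First take $\gamma_j=\zeta^{-1}$ for all $j$, which is allowed because $\sum_js_j=0$. Put $M=Q_\gamma-Q_\gamma(s)$, so that $M(\xi^k)=0$ for every $k$. At stage $(k,j)$ the gradient of $M$ is the unit vector $\zeta^{k-1/2}$. It is orthogonal to $\zeta^k-\zeta^{k-1}$, so extrapolation leaves $M$ unchanged. Moving $\xi_j$ from $\xi_j^k$ to $\xi_j^{k+1}$ changes $M$ by
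$$s_j\big(\cos\tfrac{3\omega}2-\cos\tfrac\omega2\big)=-s_j\mu\cos\tfrac\omega2 .$$
The values of $M$ at the three extrapolated points of any sweep are therefore
$$(M_1,M_2,M_3)=(0,-1,1)\,\mu\cos\tfrac\omega2.$$

Next, define
$$\eta=\mu\sin\tfrac\omega2\,\big(1-\vartheta\cos^2\tfrac\omega2\big),\qquad\gamma_j'=s_j\mu\zeta^{-1/2}-\vartheta M_j\zeta^{-1}+\mathrm is_j\eta .$$
Since $\sum_js_j^2=6$ and $\sum_js_jM_j=3\mu\cos\frac\omega2$,
$$\textstyle\operatorname{Im}\sum_js_j\gamma'_j=-6\mu\sin\frac\omega2+3\vartheta\mu\cos\frac\omega2\sin\omega+6\eta=0.$$
We may thus set
$$f_0=\tfrac\vartheta2M^2+Q_{\gamma'} .$$
This polynomial has $O(1)$ coefficients and is convex in each $\xi_j$. At stage $(k,j)$ its Hessian in $\xi_j$ has norm $\vartheta$.

To move from its extrapolated point to $\xi_j^{k+1}$, the variable $\xi_j$ needs the gradient
$$s_j\zeta^k\big[\mu-(1-\alpha_k)(1-\zeta^{-1})\big].$$
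By (17), $f_0$ supplies $\vartheta M_j\zeta^{k-1/2}+\gamma_j'\zeta^{k+1/2}$. The missing gradient is
$$G_j^k=-s_j\zeta^k\big[\mathrm i\eta\zeta^{1/2}+(1-\alpha_k)(1-\zeta^{-1})\big],\qquad\eta=O(\omega^{3+2\vartheta}). \tag{18}$$
The drop of $\eta$ from order $\omega^3$ to order $\omega^5$ is what separates the exponents $1/4$ and $1/6$.

**Step 3: Supplying the Missing Gradient.** For a finitely supported sequence, define the norm
$$\|G\|_*^2=\max_k|G^k|^2+\sum_{k\in\mathbb Z}|G^{k+1}-G^k|^2 .$$
If $\pi_k\ge0$ is non-increasing on an interval and zero elsewhere, then
$$\|(\zeta^k\pi_k)_k\|_*^2\le5\max_k\pi_k^2+2\omega^2\sum_k\pi_k^2 . \tag{19}$$

Let $N_1=\lceil\omega^{-2}\rceil\le K$ and $N_2=K$. We split (18) as $G_j^k=G_{j,1}^k+G_{j,2}^k$ for $0\le k<K$, where $G_{j,n}$ vanishes outside $0\le k<N_n$ and
$$G_{j,1}^k=-s_j\zeta^k(\bar\alpha-\alpha_k)(1-\zeta^{-1})\qquad(0\le k<N_1).$$
We claim that
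$$N_n\|G_{j,n}\|_*^2=O(1),\qquad n=1,2. \tag{20}$$
For $n=1$, (16) and (19) give $\|G_{j,1}\|_*^2=O(\omega^2)$. The sequence $G_{j,2}$ has two parts, which we bound by (19).

- The part containing $\bar\alpha-\alpha_k$ for $k\ge N_1$ has squared norm $O(\omega^2/N_1^2+\omega^4/N_1)=O(\omega^6)=O(1/K)$.
- The remaining part is $\zeta^k$ times a constant of size $O(\eta+(1-\bar\alpha)\omega)=O(1/(K\omega))$. Its squared norm is $O((1+K\omega^2)/(K\omega)^2)=O(1/K)$.

This proves (20).

We now put the variable $y$ of Lemma 5 in block 1 and $y'$ in block 3. The vector $c$ has $24$ coordinates, indexed by $j\in\{1,2,3\}$, $n\in\{1,2\}$ and $e\in\{\pm1,\pm\mathrm i\}$. For each index we introduce the coupling term
$$N_n^{-1/2}\,c^{(j,n,e)}\,\big(\langle e,\xi_j\rangle+2\big), \tag{21}$$
where $c$ is read from $y'$ if $j=1$, and from $y$ if $j=2,3$. Each such term joins two different blocks, so it is affine in every block.

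Prescribe the value $\sqrt{N_n}\,[\langle e,G_{j,n}^k\rangle]_+$ for $c_k^{(j,n,e)}$ if $j=1$, and for $c_{k+1}^{(j,n,e)}$ if $j=2,3$. Since $\sum_ee\,[\langle e,G\rangle]_+=G$, the terms (21) contribute exactly $G_j^k$ to the update of $\xi_j$ in sweep $k$. By (20), both $\max_k\|c_k\|$ and $\sum_k\|c_{k+1}-c_k\|^2$ are $O(1)$.

Along the intended path, the derivative of (21) in its $c$-coordinate lies in $[0,4N_n^{-1/2}]$. For $k<N_n$, let the corresponding entry of $\ell_k$ (for $y$) or of $\ell_k'$ (for $y'$) be this derivative at the time of that variable's update in sweep $k$. Set all other entries to zero. Then $\sum_k(\|\ell_k\|^2+\|\ell'_k\|^2)=O(1)$, so Lemma 5 applies with $\varepsilon=O(1)$.

Finally, add a variable $d\in\mathbb C$ to block 2. The blocks are $(y,\xi_1)$, $(d,\xi_2)$ and $(y',\xi_3)$, and
$$f=H(y,y')+f_0(\xi)+\langle d,\xi_1-\zeta\xi_3\rangle+\text{the terms (21)}.$$
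The constraints are $|\xi_j|\le2$ and $|d|\le1$, together with $\|\bar y\|\le C'$ and $c\in[0,C']^{24}$ for each of $y,y'$. Here $C'=O(1)$ is large enough to contain the intended path. We start at $y=y'=y_0$, $\xi=s$ and $d=0$.

Induction over the updates shows that HiBCD follows the intended path for $K$ sweeps:

- Each $\xi_j$ receives the gradient it needs, by (18) and (21).
- The gradient in $d$ at its update is $\xi_1^{k+1}-\zeta\xi_3^k=0$, so $d$ stays zero.
- The variables $y,y'$ obey Lemma 5(b). The only derivatives omitted from $\ell_k,\ell_k'$ are those with $k\ge N_n$. They are non-negative and act on coordinates whose next intended value is $0$, so the projection onto $[0,C']$ cancels them.

At $x^k$ the gradient in $d$ has modulus $|1-\zeta|=2\sin\frac\omega2\ge\frac\omega2$. Since $d=0$ is the center of the unit disc, $g(x^k)\ge\omega/2$.

Within each block, $H$ and $f_0$ act on different variables and all other terms are affine. Hence $f$ is block-wise convex, with $\beta_i\le\frac45$ if $\vartheta=0$. If $\vartheta=1$, every $\nabla\phi_t$ with $t<K$ has tight Lipschitz constant $1$. Lastly, $\beta$, $D$ and $\|\nabla f(x^0)\|$ are $O(1)$, and therefore so is $\Delta$. ∎

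## 6 Conclusion

HiBCD has stationary limit points without an extrapolation cap, provided that the descent test has a margin or that the uncapped blocks are convex and use the Lipschitz step. With a margin, the worst-case rate is $K^{-1/2}$ for two blocks and $K^{-1/4}$ in general. With the Lipschitz step it is $K^{-1/6}$ in general. One exponent remains undetermined: for two uncapped blocks with the Lipschitz step, we have only the upper bound $K^{-1/3}$ and the lower bound $K^{-1/2}$.

## Appendix

### A. Proof of Lemma 1

We drop the index $t$ and write $u^+=u_{t+1}$ and $\rho=\rho_i$. Note that $\rho\le\beta_i\le\sqrt{\Lambda\delta}\le\Lambda$.

For an FPG update, $\hat g:=-\nabla\phi(z)-ba$ belongs to $\partial h_i(u^+)$. The function $\psi=B_\phi(\cdot,z)+\frac\rho2\|\cdot-z\|^2$ is non-negative on $\tilde{\mathcal X}_i$. Define
$$q=\psi(u),\qquad r=\tfrac b2\|a\|^2-B_\phi(u^+,z),$$
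$$l=h_i(u)-h_i(u^+)-\langle\hat g,u-u^+\rangle,\qquad\kappa=T_t-\tfrac{b+\rho}2\|w\|^2.$$
We have $q,l\ge0$. By (3) and (4), $r\ge\frac{\theta_i}2b\|a\|^2$ and $\kappa\ge(1-\bar\alpha_i^2)T_t$. Since $u^+-u=w+a$,
$$\begin{aligned}(\phi+h_i)(u)-(\phi+h_i)(u^+)&=B_\phi(u,z)-B_\phi(u^+,z)+l+b\langle a,w+a\rangle\\&=q+r+l-\tfrac{b+\rho}2\|w\|^2+\tfrac b2\|w+a\|^2 .\end{aligned}$$
Therefore
$$e=q+r+l+\kappa, \tag{22}$$
which proves the inequality in (8).

The subgradient inequality gives
$$g^{\rm out}\le D_i\|\nabla\phi(u^+)+\hat g\|\le D_i(\beta_i+b)\|a\|\le2D_i\sqrt{\Lambda b}\,\|a\|.$$
It also gives, for every $y\in\mathcal X_i$,
$$\langle\nabla\phi(u),u-y\rangle+h_i(u)-h_i(y)\le l+\langle\nabla\psi(u)+\rho w-ba,\ u-y\rangle .$$
As $\nabla\psi$ is $2\Lambda$-Lipschitz, for $\tau\in[0,1]$ we have
$$0\le\psi(u+\tau(y-u))\le q-\tau\langle\nabla\psi(u),u-y\rangle+\Lambda D_i^2\tau^2 .$$
Fact 1 yields $\langle\nabla\psi(u),u-y\rangle\le q+2D_i\sqrt{\Lambda q}$. Together with $q+l\le e$, this proves (7).

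For an FW update, the descent condition and the convexity of $h_i$ give
$$e\ge\gamma g^{\rm in}-\tfrac{\gamma^2}2d^\top Rd=\max_{\tau\in[0,1]}\Big(\tau g^{\rm in}-\tfrac{\tau^2}2d^\top Rd\Big).$$
By Fact 1, $g^{\rm in}\le e+D_i\sqrt{2\Lambda e}$. Since $\gamma d^\top Rd\le g^{\rm in}$, we also have $e\ge\frac\delta2\|u^+-u\|^2$. With the gradient frozen at $\nabla\phi(u)$, the gap at $u^+$ is at most $(1-\gamma)g^{\rm in}$. Hence
$$g^{\rm out}\le g^{\rm in}+\beta_iD_i\|u^+-u\|\le e+2D_i\sqrt{2\Lambda e}.\qquad∎$$

In the setting of Remark 1 we have $\kappa\ge-\frac12(b_t-b_{t-1})D_i^2$ for $t\ge1$. Add $\frac12(b_t-b_{t-1})D_i^2$ to both $\kappa$ and $e$. The additions total at most $\Lambda D^2/2$, so (10) holds with the enlarged $\Delta$. For such a block the proofs use only (10), (22) and $\kappa\ge\max\{0,T_t-\frac b2\|w\|^2\}$, all of which remain true.

### B. Proof of Lemma 2

The FW case is immediate from (9). For an FPG block, let $S=\sum_tb_t\|a_t\|^2$. By (8), $E_i\ge\theta_iS/2$. If $\bar\alpha_i<1$, we also use
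$$b_t\|a_t\|^2\le2b_t\|v_{t+1}\|^2+2b_t\|w_t\|^2\le4T_{t+1}+4T_t,$$
which gives $\sum_tT_t\ge S/8$. In either case (8) implies $E_i\ge\sigma_iS/2$.

If $\rho=\rho_i>0$, Young's inequality and (4) give
$$2T_{t+1}=b_t\|w_t+a_t\|^2\le2T_t-\tfrac\rho2\|w_t\|^2+(b_t+2b_t^2/\rho)\|a_t\|^2.$$
Summing and multiplying by $2\rho$ yields $\rho^2\sum_t\|w_t\|^2\le6\Lambda S$. This is trivially true for $\rho=0$. By the triangle inequality,
$$\Big(\sum_t\nu_t^2\Big)^{1/2}\le2\sqrt{\Lambda E_i}+(\sqrt6+2)\sqrt{\Lambda S}\le9\sqrt{\Lambda E_i/\sigma_i}.\qquad∎$$

### C. Proof of Lemma 4

We keep the notation of Appendix A, now with $\rho=0$. The function $\chi=\frac b2\|\cdot-z\|^2-\psi$ is non-negative on $\tilde{\mathcal X}_i$ by (6). Since $\phi$ is convex, $B_\chi(y',y)\le\frac b2\|y'-y\|^2$. Moreover, $\chi(u^+)=r$ and $\nabla\chi(u^+)=-\nabla\phi(u^+)-\hat g$. For $y\in\mathcal X_i$ and $\tau\in[0,1]$,
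$$0\le\chi(u^++\tau(u^+-y))\le r-\tau\langle\nabla\phi(u^+)+\hat g,u^+-y\rangle+\tfrac12\Lambda D_i^2\tau^2 .$$
Fact 1 and the subgradient inequality give $g^{\rm out}\le r+D_i\sqrt{2\Lambda r}$. This proves the first claim.

For (15), let $\tau\in[0,1]$ and $d=a+\tau w$. The points $z+d=u^++\tau w$ and $u+d=u^+-(1-\tau)w$ lie in $\tilde{\mathcal X}_i$, and $u^+=(1-\tau)(z+d)+\tau(u+d)$. Convexity and (6) give
$$\tfrac b2\|a\|^2-r=\psi(u^+)\le\tfrac b2\|a+\tau w\|^2+\tau q+\tau\langle\nabla\psi(u),a+\tau w\rangle. \tag{23}$$

We bound the last inner product. By convexity, $\langle\nabla\psi(u),w\rangle\le\psi(z)-\psi(u)\le0$. The point $u-a/2=\frac12(2u-u^+)+\frac12z$ lies in $\tilde{\mathcal X}_i$, so
$$0\le\psi(u-a/2)\le q-\tfrac12\langle\nabla\psi(u),a\rangle+\tfrac b8\|a\|^2.$$
Substituting both bounds into (23), we obtain
$$\tau\Big(-b\langle a,w\rangle-3q-\tfrac b4\|a\|^2\Big)\le r+\tfrac b2\|w\|^2\tau^2 .$$
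By Fact 1, the bracket is at most $r+\sqrt{2br}\,\|w\|$. Consequently,
$$T_{t+1}=\tfrac b2\|w\|^2+b\langle a,w\rangle+\tfrac b2\|a\|^2\ge T_t-\kappa+\tfrac b4\|a\|^2-3q-r-\sqrt{2br}\,\|w\|.$$
Now (22) and $\|w\|\le\|v_t\|$ give (15). ∎

### D. Proof of Lemma 5

We will choose an even integer $n_0$ and then an integer $R\ge n_0$, both absolute. Until they are fixed, the $O(\cdot)$ constants depend on neither. Define
$$\varsigma_k=\sqrt R\,\max_{0\le j\le K}\varepsilon_je^{-|j-k|/R}.$$
Then
$$\varepsilon_k\le\varsigma_k/\sqrt R,\qquad\varsigma_j\le e^{|j-k|/R}\varsigma_k,\qquad\textstyle\sum_k\varsigma_k^2\le R(R+1)\varepsilon^2.$$
Let $\mathbf n_k\in\mathbb R^{K+R}$ have entries $R^{-1/2}$ in positions $k+1,\dots,k+R$ and zeros elsewhere, so that $\langle\mathbf n_j,\mathbf n_k\rangle=[1-|j-k|/R]_+$. Put $\bar y_0=0$ and $\bar y_{k+1}=\bar y_k+\varsigma_k\mathbf n_k$. The Gram matrix of the $\mathbf n_k$'s has row sums at most $R$, so $\|\bar y_k\|^2\le R^2(R+1)\varepsilon^2$.

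We take
$$H(y,y')=\Phi(y)+\Psi(y')+\tfrac15\|y-y'\|^2,$$
where $\Phi$ and $\Psi$ will have $\frac25$-Lipschitz gradients. This gives the convexity and Lipschitz claims in (a). Claim (b) is equivalent to
$$\begin{aligned}\nabla\Phi(z_k)&=\tfrac35(z_k-y_k)-(y_{k+1}-y_k)-(0,\ell_k),\\ \nabla\Psi(z_k)&=\tfrac35(z_k-y_k)-\tfrac35(y_{k+1}-y_k)-(0,\ell'_k).\end{aligned}$$
Let $G_k$ denote either right-hand side, and let $\kappa=1$ for $\Phi$ and $\kappa=\frac35$ for $\Psi$. Define function values by
$$\varphi_0=0,\qquad\varphi_{k+1}-\varphi_k=\tfrac12\langle G_k+G_{k+1},z_{k+1}-z_k\rangle.$$
The vectors $G_k$, $z_k-y_k$ and $z_{k+1}-z_k$ have norm $O(\varsigma_k)$. By Fact 2, it suffices to verify (2) with $\lambda=\frac25$ for $0\le k<j\le K$.

*Distant pairs, $j-k>n_0$.* Let $S=\sum_{l=k}^j\varsigma_l^2$. Each $l\in[k,j)$ has at least $n_0/2$ indices $l'\in[k,j)$ with $|l-l'|\le n_0/2$. For these, $\langle\mathbf n_l,\mathbf n_{l'}\rangle\ge\frac12$ and $\varsigma_{l'}\ge\varsigma_l/2$. All other inner products are non-negative. Hence
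$$\|\bar y_j-\bar y_k\|^2\ge\frac{n_0}8\sum_{l=k}^{j-1}\varsigma_l^2\ge\frac{n_0S}{80},\qquad\|z_j-z_k\|\ge\big(\sqrt{n_0/80}-O(1)\big)\sqrt S .$$
The left-hand side of (2) is $O(S+\sqrt S\,\|z_j-z_k\|)$. So (2) holds once $n_0$ is large enough, for every $R\ge n_0$. Fix such an $n_0$.

*Nearby pairs, $j-k\le n_0$.* Here $o(1)$ denotes a quantity that tends to zero as $R\to\infty$, uniformly in all the data. Let
$$\mathbf n=(\mathbf n_k,0),\qquad\tau_l=l+\alpha_l,\qquad\gamma_l=\tfrac35\alpha_l-\kappa,$$
and let $\gamma(\cdot)$ be the piecewise linear function with $\gamma(\tau_l)=\gamma_l$, constant outside the nodes. For $\max\{k-1,0\}\le l\le j$ we have $y_{l+1}-y_l=\varsigma_k(\mathbf n+o(1))$. Using $\alpha_0=0$ when $k=0$, we get for $k\le l\le j$
$$\frac{z_l-z_k}{\varsigma_k}=(\tau_l-\tau_k)\mathbf n+o(1),\qquad\frac{G_l}{\varsigma_k}=\gamma_l\mathbf n+o(1),\qquad\frac{\varphi_l-\varphi_k}{\varsigma_k^2}=\int_{\tau_k}^{\tau_l}\gamma(\tau)\,d\tau+o(1).$$
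The slopes of $\gamma$ equal $\frac35\cdot\frac{\alpha_{l+1}-\alpha_l}{1+\alpha_{l+1}-\alpha_l}$, which lies in $[0,\frac3{10}]$. By the necessity part of Fact 2, the one-dimensional data without the $o(1)$ terms satisfy (2) with $\lambda=\frac3{10}$. With $\lambda=\frac25$ they therefore have slack at least $\frac1{40}(\tau_j-\tau_k)^2\ge\frac1{40}$. This absorbs the $o(1)$ terms when $R$ is large, so $\Phi$ and $\Psi$ exist.

For (c), note that $\nabla_1H(y_k,y_k)=\nabla\Phi(y_k)$. Its norm is $\varsigma_0(1+o(1))$ for $k=0$. For $k\ge1$,
$$\|\nabla\Phi(y_k)\|\ge\|\nabla\Phi(z_{k-1})\|-\tfrac25\|y_k-z_{k-1}\|=\varsigma_k\big(\tfrac35-\tfrac15\alpha_{k-1}+o(1)\big).$$
Both quantities are at least $\varsigma_k/\sqrt R\ge\varepsilon_k$ for large $R$. Fixing such an $R$ also gives $\|\bar y_k\|=O(\varepsilon)$ and $\|\nabla H(y_0,y_0)\|=O(\varsigma_0)=O(\varepsilon)$. ∎
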